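# Gradient Descent versus Replicator Dynamics in Coordination Games of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Two learning rules may both converge to Nash equilibria and yet select equilibria of different quality. Sakos et al. (2024) proved that, in symmetric 2×2 coordination games, gradient descent (GD) outperforms replicator dynamics (RD) exactly when risk- and payoff-dominance agree. Their simulations suggested that this persists in larger games. We prove the comparison for every number of actions. In a class that contains all diagonal games and all symmetric 2×2 coordination games, the limit of GD *strictly stochastically dominates* that of RD in the risk-dominance order. This holds for the projection dynamics, for their lazy variant, and for discrete-time GD. Hence RD has higher expected welfare when payoffs run against the risk order. GD has higher expected welfare when payoffs follow that order, provided it almost surely avoids mixed equilibria. We verify this proviso in all games for lazy GD, in almost all games for discrete-time GD, and on an open set of games in each dimension for the projection dynamics. For two actions, we also order all $q$-replicator dynamics.

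## 1 Introduction

Once a game has several strict equilibria, a convergence theorem says little about how well learning agents will do. Their performance depends on the share of initial conditions that each equilibrium attracts, and these shares depend on the learning rule.

Sakos et al. (2024, Theorem 4.6) compared two rules on these terms. In a symmetric 2×2 coordination game, GD has higher average welfare than RD if and only if the payoff-dominant equilibrium is risk-dominant. Their proof shows that one planar region of attraction contains the other. They supported two extensions by numerical evidence only: to diagonal games with more actions, and to the whole family of $q$-replicator dynamics (QRD). The first cannot be proved by containment, which already fails with three actions (Remark 4.3).

**Model and Contributions.** We study symmetric $m\times m$ games that are strategically equivalent to diagonal games. In Section 3 we relate each dynamic to a mean of the two agents' initial probabilities. RD selects the action with the largest payoff-weighted *logarithmic* mean. GD selects actions at least as safe as the one with the largest payoff-weighted *arithmetic* mean.

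In Section 4 we compare these two selection rules under random initialization. The result is a strict stochastic dominance for every $m$ (Theorem 4.1), whose case $m=2$ contains the theorem of Sakos et al. For $m=2$ we then prove the monotonicity in $q$ that they observed, and extend their tight bound of 2 on the average price of anarchy from $q=0$ to all $q\ge0$ (Theorem 4.4). Finally, we show that the comparison fails without symmetry (Proposition 4.5).

**Related Work.** Average performance metrics are due to Panageas & Piliouras (2016). They and Zhang & Hofbauer (2015) described the regions of attraction of RD in 2×2 coordination games by an invariant function. Hirota (2026) obtains inner approximations of these regions in larger bimatrix games. Golman & Page (2010) showed that the basins of replicator and best-response dynamics can be nearly disjoint with three actions. We know of no earlier ordering of the outcome distributions of GD and RD that holds game by game in every dimension.

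Convergence of continuous-time GD in potential games is known (Mertikopoulos & Sandholm, 2018; Anagnostides et al., 2026), and we include a short proof for our class. Our probabilistic step adapts the transposition argument of statistical ranking and selection (Bahadur & Goodman, 1952; Hollander et al., 1977). The additional difficulty here is that the two simplex constraints couple the actions.

## 2 Preliminaries: Games, Dynamics and Performance

**Game-theoretic model.** Fix $m\ge2$, numbers $u_1\ge\dots\ge u_m>0$, and $b\in\mathbb R^m$. In the symmetric game $\Gamma_{u,b}$, an agent who plays $i$ against $j$ receives
$$u_i\mathbf 1[i=j]+b_j .$$
The agents' mixed actions $x,y$ lie in the simplex $\Delta$, and $\Phi=\sum_iu_ix_iy_i$ is a potential. Taking $b=0$ gives the diagonal games. Taking $m=2$ gives every symmetric game with two actions and two strict diagonal equilibria.

For nonempty $S\subseteq[m]$, let $e_S=(\sigma,\sigma)$, where $\sigma_i=u_i^{-1}/\sum_{j\in S}u_j^{-1}$ on $S$ and $\sigma_i=0$ elsewhere. These profiles are the Nash equilibria. The pure equilibrium $(i,i)$ pays $w_i:=u_i+b_i$ to each agent, and a deviation from it costs $u_i$. Thus $(i,i)$ risk-dominates $(j,j)$ exactly when $u_i>u_j$ (Harsanyi & Selten, 1988).

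**Definition 2.1.** The game is *aligned* if $(u_i-u_j)(w_i-w_j)\ge0$ for all $i,j$, with strict inequality for some pair. It is *opposed* if the same holds with the inequalities reversed.

Every diagonal game with nonconstant $u$ is aligned.

**Behavioral-learning model.** The vector $b$ does not affect payoff differences. For $q\ge0$, with the convention $0^0=0$, the QRD are
$$\dot x_i=x_i^q\Big(u_iy_i-\frac{\sum_jx_j^qu_jy_j}{\sum_jx_j^q}\Big),\tag{QRD}$$
and symmetrically for $y$. RD is the case $q=1$ and GD is the case $q=0$.

For $q=0$ the equation does not say when an extinct action returns. We treat both standard conventions, as well as the discrete algorithm. Let $U=\operatorname{diag}(u)$ and let $\Pi$ be the Euclidean projection onto $\Delta$, so that $\Pi(v)_i=(v_i-\theta)_+$ for a scalar $\theta$.

- **(P) Projection dynamics.** The velocities $\dot x,\dot y$ are the projections of $Uy,Ux$ onto the tangent cones of $\Delta$ at $x,y$. Solutions exist, are unique, and depend continuously on the initial condition (Lahkar & Sandholm, 2008). This is the version used by Sakos et al.
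- **(L) Lazy GD**, or Euclidean follow-the-regularized-leader (Mertikopoulos & Sandholm, 2016). Here $\dot X=Uy$, $\dot Y=Ux$, $x=\Pi(X)$, $y=\Pi(Y)$, and $(X,Y)(0)=(x,y)(0)$.
- **(D) Discrete-time GD.** Here $x^+=\Pi(x+\eta Uy)$ and $y^+=\Pi(y+\eta Ux)$, with a fixed step $0<\eta\le1/u_1$.

The trajectories of (P) and (L) are Lipschitz. A coordinate at zero has derivative zero at every positive time at which it is differentiable. Both versions therefore satisfy (QRD) with $q=0$ for almost every $t$:
$$\dot x_i=\mathbf 1[x_i>0](u_iy_i-\lambda),\qquad \dot y_i=\mathbf 1[y_i>0](u_ix_i-\mu).\tag{1}$$
Here $\lambda$ is the average of $u_jy_j$ over $\operatorname{supp}x$, and $\mu$ is the average of $u_jx_j$ over $\operatorname{supp}y$.

**Average performance.** The initial $x,y$ are independent, with densities proportional to $\prod_ix_i^{\kappa-1}$ and $\prod_iy_i^{\kappa-1}$, for any fixed $\kappa\ge1$. Uniform initialization is $\kappa=1$. The average performance $\mathrm{APM}$ of a dynamic is the expected social welfare $\mathrm{SW}$, the sum of the two payoffs, at its limit. As a benchmark we use the best equilibrium, and put $\mathrm{APoA}=2\max_iw_i/\mathrm{APM}$.

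## 3 Pointwise Convergence and the Leading Action

The logarithmic mean of $z_1,z_2>0$ is $L(z_1,z_2)=(z_1-z_2)/(\ln z_1-\ln z_2)$, with $L(z,z)=z$. Equivalently,
$$\frac1{L(z_1,z_2)}=\int_0^\infty\frac{dr}{(r+z_1)(r+z_2)}.\tag{2}$$
The *arithmetic leader* and the *logarithmic leader* of an interior initial condition are
$$a=\arg\max_i\,u_i(x_i+y_i),\qquad \ell=\arg\max_i\,u_iL(x_i,y_i).$$
Both are almost surely unique, since ties lie in zero sets of nonzero analytic functions.

**Lemma 3.1 (Selection by RD).** *If $\ell$ is unique, then RD converges to $(\ell,\ell)$.*

**Lemma 3.2 (Selection by GD).** *From any interior initial condition, each of (P), (L), (D) converges to some $e_S$. If $a$ is unique, then $S\subseteq\{a\}\cup\{i:u_i>u_a\}$.*

Under RD the leader never changes. Under GD it can be overtaken, but only by a safer action. The next lemma gives conditions under which the limit of GD is pure.

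**Lemma 3.3 (Pure limits).** *GD almost surely converges to a pure equilibrium in each of the following cases:*

1. *version (L), for every $u$;*
2. *version (D), for every $\eta$ and Lebesgue-almost every $u$ with $u_1\le1/\eta$;*
3. *version (P), if $m=2$ or $u_1\le2u_m$.*

The three lemmas are proved in Appendix A.

## 4 Comparative Performance of the Learning Outcomes

### 4.1 GD versus RD in $m\times m$ games

**Theorem 4.1 (Comparison in every dimension).** *Consider any game $\Gamma_{u,b}$, and let GD be any of (P), (L), (D).*

1. *For every $k<m$ with $u_k>u_{k+1}$,*
$$\Pr[\text{the limit of GD is supported on }[k]]>\Pr[\text{the limit of RD is supported on }[k]].$$
2. *If the game is opposed, then $\mathrm{APM}(\mathrm{GD})<\mathrm{APM}(\mathrm{RD})$.*
3. *If the game is aligned, then $\mathrm{APM}(\mathrm{GD})>\mathrm{APM}(\mathrm{RD})$ whenever the limit of GD is almost surely pure. In particular, this holds in all three cases of Lemma 3.3.*

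By part 1, a unique risk-dominant equilibrium is reached strictly more often by GD than by RD. A unique riskiest pure equilibrium is reached strictly less often.

Lemmas 3.1 and 3.2 reduce the theorem to the following inequality. It says that when the two leaders disagree, the arithmetic leader is more likely to be the safer one.

**Lemma 4.2 (Transposition inequality).** *If $u_i>u_j$, then*
$$\Pr[a=i,\ \ell=j]>\Pr[a=j,\ \ell=i].$$

The proof, in Appendix B, exchanges the payoff pairs $u_i(x_i,y_i)$ and $u_j(x_j,y_j)$. This changes the mass imbalance between the agents, which the other $m-2$ actions must absorb. After those actions are integrated out, the weight of an imbalance decreases with its absolute value. The favorable assignment always creates the smaller imbalance.

**Remark 4.3 (Regions of attraction are not nested).** Let $u=(1,1,1)$, $x=(0.4,0.01,0.59)$ and $y=(0.1,0.89,0.01)$. Then $a=2$ and $\ell=1$, so GD selects action 2 and RD selects action 1. Convergence to a strict equilibrium survives small changes of $u$ and of the initial condition. Hence, for some $u_1>u_2>u_3$, there is an open set from which only RD reaches the risk-dominant equilibrium.

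### 4.2 The ordering of all QRD in 2×2 games

Let $\mathrm{APM}_q$ be the average performance of (QRD). For $q<1$ trajectories can reach the boundary, and the next result holds for every choice of solution there.

**Theorem 4.4 (Monotonicity in $q$).** *Let $m=2$ and $u_1>u_2$. Let $R_q$ be the set of interior initial conditions attracted to the risk-dominant equilibrium. If $0\le q<q'$, then $R_{q'}\subseteq R_q$ up to a null set, and $\Pr[R_q]>\Pr[R_{q'}]>1/2$. Consequently:*

1. *$\mathrm{APM}_q$ is strictly decreasing in $q$ if $w_1>w_2$, and strictly increasing if $w_1<w_2$.*
2. *If $w_1>w_2>0$, then $\mathrm{APoA}<2$. For every $q$, the constant 2 is best possible.*

The proof needs no formula for the separatrix. It writes $R_q$ as a sublevel set of a mean and compares these means through a monotone likelihood ratio.

Sakos et al. also plot separatrices for a family of asymmetric identical-interest games, leaving the comparison of areas open. In that family the ordering can be reversed.

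**Proposition 4.5 (Symmetry is needed).** *In the game with common payoff matrix $\begin{pmatrix}1&0\\1-w&w\end{pmatrix}$, $w>1$, the equilibrium with payoff $w$ is both payoff- and risk-dominant. For all large $w$, under uniform initialization, RD has strictly higher APM than continuous-time GD.*

## 5 Conclusion

In the games $\Gamma_{u,b}$ of any size, GD favors safe equilibria more than RD does. Whether this raises or lowers welfare depends on how safety relates to payoff.

Three questions remain. First, for version (P) with $m\ge3$ and $u_1>2u_m$, we have not proved that mixed equilibria attract a null set. Part 3 of Theorem 4.1 is conditional in that case, while parts 1 and 2 are not. Second, we do not know whether monotonicity in $q$ extends to $m\ge3$. Third, our class does not include the larger games with row-dependent penalties from the appendix of Sakos et al.

## A Proofs for Section 3

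**Proof of Lemma 3.1.** RD reads $\dot x_i=u_ix_iy_i-\Phi x_i$ and $\dot y_i=u_ix_iy_i-\Phi y_i$. The derivative of $\Phi$ is a sum of two variances, so $\Phi(t)\ge\Phi(0)>0$.

Let $J=1/L$. By (2), $J$ is homogeneous of degree $-1$ and $(\partial_1+\partial_2)J=-1/(z_1z_2)$. Hence $T_i:=J(x_i,y_i)/u_i$ satisfies $\dot T_i=-1+\Phi T_i$. For $j\ne\ell$ this gives
$$T_j(t)-T_\ell(t)=(T_j(0)-T_\ell(0))\,e^{\int_0^t\Phi}\to\infty .$$
Since $J\le1/\min(z_1,z_2)$, we get $\min(x_j,y_j)\to0$. Also, $x_j-y_j$ is a constant multiple of $e^{-\int_0^t\Phi}$. Thus $x_j,y_j\to0$. ∎

**Proof of Lemma 3.2.** *Step 1: convergence.* With $\lambda,\mu$ as in (1), put
$$V(x,y)=\sum_{i\in\operatorname{supp}x}(u_iy_i-\lambda)^2+\sum_{i\in\operatorname{supp}y}(u_ix_i-\mu)^2 .$$
Nearby points have supports at least as large, and a sum of squared deviations from the mean cannot decrease when terms are added. So $V$ is lower semicontinuous.

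Under (1), $\dot\Phi=V$ almost everywhere, so $\int_0^\infty V\,dt<\infty$. A Lipschitz trajectory spends infinite time in every neighborhood of an accumulation point. Hence $V=0$ at every such point.

Under (D), let $\delta x,\delta y$ be the increments. The projection inequality gives $\eta\langle\delta x,Uy\rangle\ge|\delta x|^2$, and likewise for $\delta y$. Therefore
$$\Phi^+-\Phi\ge(1/\eta-u_1/2)(|\delta x|^2+|\delta y|^2).$$
The increments tend to zero, so accumulation points are fixed points, and again $V=0$ there.

In all versions, accumulation points have $\Phi>0$, so their two supports intersect and $\lambda,\mu>0$. Then $V=0$ forces the supports to coincide and the point to be some $e_S$. The set of accumulation points is connected and finite, hence a singleton.

For the remaining steps, write
$$s_i=x_i+y_i,\qquad p_i=u_is_i,\qquad p=\max_ip_i,\qquad H=\{a\}\cup\{i:u_i>u_a\}.$$
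Call $i$ a *current leader* if $p_i=p$. We show that $p$ is nondecreasing. When $H\neq[m]$, we also show that the initially positive gap
$$G=\max_{i\in H}p_i-\max_{j\notin H}p_j$$
is nondecreasing. This proves the lemma, because every element of $S$ is a current leader at $e_S$.

*Step 2: continuous time.* Let $I=\operatorname{supp}x\cap\operatorname{supp}y$, which is nonempty, and let $\Lambda=\lambda+\mu$. Only indices in $I$ contribute to the sums that define $\lambda$ and $\mu$. Thus
$$\Lambda\le\frac1{|I|}\sum_{i\in I}p_i\le p,\qquad \lambda,\mu\ge\frac{\Phi(0)}m.\tag{3}$$
For almost every $t$, we have $\dot p_i=u_i(p_i-\Lambda)$ if $i\in I$, and $\dot p_i\le0$ otherwise. Also, almost everywhere, the derivative of a maximum equals the derivative of each term attaining it.

We claim that current leaders always belong to $I$. Otherwise there is a first time $\tau>0$ at which some current leader $i$ has, say, $x_i(\tau)=0$. By (3), $p$ is nondecreasing on $[0,\tau]$. Since $u_iy_i(\tau)=p(\tau)$ and $\lambda\le p-\Phi(0)/m$ at all times, we have $u_iy_i>\lambda$ on some interval $[\tau-\varepsilon,\tau]$. On that interval $x_i$ is nondecreasing, hence zero, and so $\dot p_i=-u_i\mu<0$. This gives
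$$p_i(\tau-\varepsilon)>p(\tau)\ge p(\tau-\varepsilon),$$
which is impossible. The claim follows, and $p$ is nondecreasing.

While $G>0$, every current leader lies in $H\cap I$, so $\dot p\ge u_a(p-\Lambda)$. Each $j\notin H$ has $u_j\le u_a$, so $\dot p_j\le u_a(p-\Lambda)$. Hence $\dot G\ge0$.

*Step 3: discrete time.* Absorb $\eta$ into $u$, so that $u_i\le1$. Now let $\lambda,\mu$ denote the projection thresholds:
$$x_i^+=(x_i+u_iy_i-\lambda)_+,\qquad y_i^+=(y_i+u_ix_i-\mu)_+ .$$
They are positive, since the projected vectors are nonnegative with sums above 1. With $\Lambda=\lambda+\mu$,
$$s_i^+=\max\{s_i+p_i-\Lambda,\ \ x_i+u_iy_i-\lambda,\ \ y_i+u_ix_i-\mu,\ \ 0\}.\tag{4}$$
The second and third entries are smaller than $s_i$. If $\Lambda>p$, so is the first, and then $\sum_is_i^+<\sum_is_i=2$, a contradiction. Hence $\Lambda\le p$.

By (4), a current leader $i\in H$ satisfies $p_i^+\ge p+u_a(p-\Lambda)$. Each $j\notin H$ satisfies $p_j^+\le p_j+u_a(p-\Lambda)$. By induction, neither $p$ nor $G$ decreases. ∎

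**Proof of Lemma 3.3.** Let $C_R$ denote the orthogonal projection onto the zero-sum vectors supported on $R\subseteq[m]$. Consider a trajectory with unique $a$ that converges to $e_S=(\sigma,\sigma)$ with $|S|\ge2$.

Under (L) and (D), both supports eventually equal $S$. Under (L), this is because $X_j-X_i$ and $Y_j-Y_i$ tend to $-\infty$ for $i\in S$ and $j\notin S$. Under (D), it is because the thresholds have positive limits.

From then on, $r=x+y-2\sigma$ obeys $\dot r=C_SUr$, or $r^+=r+\eta C_SUr$. Since $\langle r,C_SUr\rangle=\langle r,Ur\rangle\ge0$, the norm $|r|$ is nondecreasing. It also tends to zero. Therefore
$$x(N)+y(N)=2\sigma\quad\text{for some integer }N\text{ at which both supports equal }S.\tag{5}$$

*Case 1.* Adding a constant to all scores does not change $\Pi$. So we may regard (L) as the flow of the Lipschitz field $(C_{[m]}U\Pi(Y),\,C_{[m]}U\Pi(X))$ on the affine hull of $\Delta^2$. Its time-$N$ map is bi-Lipschitz. For distinct $i,k\in S$, (5) places the state at time $N$ in the hyperplane
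$$X_i-X_k+Y_i-Y_k=2(\sigma_i-\sigma_k).$$
The preimages of these hyperplanes, over all $S$ and $N$, form a null set.

*Case 2.* Absorb $\eta$ into $u$ and assume that the $u_i$ are distinct. Let $k$ maximize $u_k$ over $S$. Let $(S_n,T_n)_{n\le N}$ be the successive supports of $x$ and $y$. This sequence has two properties.

- $k\in S_n\cup T_n$ for all $n$. Indeed, by (4), $s_k=0$ implies $s_k^+=0$.
- Neither $S_n$ nor $T_n$ equals $\{k\}$. Otherwise $p(n)\ge u_k>2/\sum_{j\in S}u_j^{-1}=\lim p$, although $p$ is nondecreasing.

Among initial conditions with a given sequence of supports, $x_k(N)+y_k(N)$ is an affine function. Its linear part is obtained by iterating
$$(\xi,\zeta)\mapsto\big(C_{S_{n+1}}(\xi+U\zeta),\ C_{T_{n+1}}(\zeta+U\xi)\big).$$
Start from $\xi=\zeta=C_{[m]}\mathbf e_k$, where $\mathbf e_k$ is the $k$-th unit vector. The value of $\xi_k+\zeta_k$ after $N$ steps is a polynomial in $u$. We claim that this polynomial is nonzero for every sequence with the two properties.

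Evaluate it at $u=t\mathbf e_k$ as $t\to\infty$. Constants below may depend on $m$ and $N$, but not on $t$. Call a vector $v=v(t)$ *peaked* if, for some $c>0$ and all large $t$,
$$v_k-\max\{0,\max_{j\ne k}v_j\}\ge c|v|>0 .$$
Adding a nonnegative multiple of $\mathbf e_k$ preserves this property. Applying $C_R$ with $R\supsetneq\{k\}$ retains at least half of the left side and does not increase the norm. It therefore gives a peaked vector of comparable norm.

We prove the following by induction on $n$, together with the symmetric statement for $\zeta$. If $k\in S_n$, then $\xi$ is peaked. If $k\notin S_n$, then $\xi_k=0$ and $|\xi|=O(|\zeta|)$.

This holds at $n=0$. Given it at step $n$, the vector $\tilde\xi=\xi+t\zeta_k\mathbf e_k$ is peaked and $|\xi|+|\zeta|=O(|\tilde\xi|)$. There are three cases:

- If $k\in S_n\cap T_n$, both $\xi$ and $\zeta$ are peaked.
- If $k\in S_n\setminus T_n$, then $\tilde\xi=\xi$ and $|\zeta|=O(|\xi|)$.
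- If $k\in T_n\setminus S_n$, the term $t\zeta_k\mathbf e_k$ dominates both $\xi$ and $\zeta$.

The same holds for $\tilde\zeta=\zeta+t\xi_k\mathbf e_k$. If $k\in S_{n+1}$, the new $\xi$ is peaked and comparable to $\tilde\xi$. If not, the new $\xi$ equals $C_{S_{n+1}}\xi$, which has $k$-th entry zero and norm $O(|\tilde\zeta|)$. In that case $k\in T_{n+1}$, so the new $\zeta$ is comparable to $\tilde\zeta$. This completes the induction. It gives $\xi_k+\zeta_k>0$ at step $N$ for large $t$, proving the claim.

There are countably many such polynomials, so almost every $u$ is a zero of none of them. For such $u$, (5) confines the initial condition to countably many hyperplanes.

*Case 3.* For $m=2$, apply Lemma B.1 below. Suppose that $u_1\le2u_m$. Solve (1) while keeping each coordinate at zero once it gets there, so that the supports change finitely often. We claim that $u_iy_i\le\lambda$ whenever $x_i=0$, and symmetrically for $y$.

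Coordinates of $x$ that arrive at zero satisfy this inequality on arrival. Removing them from the average does not decrease $\lambda$. Between changes of support, $\sum_{j\in I}(u_jx_j-\mu)=(|\operatorname{supp}y|-|I|)\mu\ge0$. Writing $u_j=u_m+(u_j-u_m)$, we obtain
$$\dot\lambda=\frac1{|\operatorname{supp}x|}\sum_{j\in I}u_j(u_jx_j-\mu)\ge-(u_1-u_m)\mu\ge-u_i\mu .$$
If $x_i=0<y_i$, the right side is the derivative of $u_iy_i$. If $y_i=0$, the claimed inequality is trivial. This proves the claim.

By the claim, our curve satisfies the optimality conditions for projection onto the tangent cones, so it solves (P). It also solves (L), because $x_i(0)+\int_0^t(u_iy_i-\lambda)$ equals $x_i(t)$ until that coordinate vanishes and is nonpositive afterwards. By uniqueness, (P) and (L) coincide, and Case 1 applies. ∎

## B Proofs for Section 4

**Proof of Lemma 4.2.** *Step 1: payoff coordinates.* Consider the cone
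$$\Big\{(X,Y)\in(0,\infty)^{2m}:\sum_kX_k=\sum_kY_k\Big\}.$$
Give it the probability density proportional to $\prod_k(X_kY_k)^{\kappa-1}e^{-X_k-Y_k}$, relative to Lebesgue measure on its hyperplane. Write $(X,Y)=r(x,y)$ with $x,y\in\Delta$. The measure factors into a function of $r$ times our initial distribution. Both leaders are invariant under scaling by $r$, so we may compute their joint law on the cone.

For $Z=(z_1,z_2)\in(0,\infty)^2$, write
$$s(Z)=z_1+z_2,\qquad d(Z)=z_1-z_2,\qquad g(Z)=z_1z_2 .$$
Set $Z_k=u_k(X_k,Y_k)$ and $c_k=1/u_k$. Then $a$ maximizes $s(Z_k)$ and $\ell$ maximizes $L(Z_k)$. The density becomes proportional to
$$\prod_kg(Z_k)^{\kappa-1}e^{-c_ks(Z_k)}\qquad\text{on the hyperplane}\qquad\sum_kc_kd(Z_k)=0 .$$

The pair $(d,g)$ is a global coordinate system from the quadrant onto $\mathbb R\times(0,\infty)$. In it, $s=\sqrt{d^2+4g}$ and the area element is $\mathrm dd\,\mathrm dg/s$. By (2), $1/L=\int_0^\infty(r^2+sr+g)^{-1}\mathrm dr$. So $L$, as a function of $(s,g)$, is strictly increasing in each variable.

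*Step 2: the arithmetic leader is more unbalanced.* Let
$$\mathcal D=\{(P,Q):s(P)>s(Q),\ L(P)<L(Q)\}.$$
On $\mathcal D$ we have $|d(P)|>|d(Q)|$. Otherwise $g=(s^2-d^2)/4$ would also be larger at $P$, giving $L(P)>L(Q)$.

Since $c_i<c_j$, the following hold on $\mathcal D$:
$$c_is(P)+c_js(Q)<c_js(P)+c_is(Q),\tag{6}$$
$$|c_id(P)+c_jd(Q)|<|c_jd(P)+c_id(Q)|.\tag{7}$$
For (7), the squares of the two sides differ by $(c_j^2-c_i^2)(d(P)^2-d(Q)^2)>0$.

*Step 3: the favorable event has positive probability.* Take $d(Z_i)=u_i$, $d(Z_j)=-u_j$ and $s(Z_i)=s(Z_j)=2u_i$. Then $g(Z_i)<g(Z_j)$, so $L(Z_i)<L(Z_j)$. Increase $s(Z_i)$ slightly, and put $Z_k=(\varepsilon,\varepsilon)$ for the other indices, with $\varepsilon$ small. This point lies on the hyperplane and in the relatively open event $\{a=i,\ell=j\}$.

If $m=2$, the hyperplane constraint gives $|d(Z_i)|\ge|d(Z_j)|$. By Step 2, the event $\{a=j,\ell=i\}$ is then empty, and we are done. Assume from now on that $m\ge3$.

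*Step 4: integrating out the other actions.* Fix $(P,Q)\in\mathcal D$. For $k\ne i,j$, define
$$f_k(t)=\int_0^\infty g^{\kappa-1}\,\frac{e^{-c_ks}}{s}\,\mathbf 1[s<s(P),\ L<L(Q)]\,\mathrm dg,$$
where $s$ and $L$ are evaluated at the point with coordinates $(t/c_k,\,g)$.

This function is even and compactly supported. It is bounded because $s\ge2\sqrt g$. At fixed $g$, both $s$ and $L$ increase with $|t|$, so $f_k$ is nonincreasing in $|t|$.

Let $F_{P,Q}$ be the convolution of the $f_k$ over $k\ne i,j$. It too is even and nonincreasing in $|t|$. This classical fact follows by writing each of two factors as a mixture of indicators of centered intervals, since two such indicators convolve to a centered trapezoid.

The event $\{a=i,\ell=j\}$ says that $(P,Q)=(Z_i,Z_j)$ lies in $\mathcal D$, and that $s(Z_k)<s(P)$ and $L(Z_k)<L(Q)$ for all other $k$. The hyperplane constraint requires the numbers $c_kd(Z_k)$, $k\neq i,j$, to sum to $-c_id(P)-c_jd(Q)$. Hence
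$$\Pr[a=i,\ell=j]=K\!\int_{\mathcal D}(g(P)g(Q))^{\kappa-1}e^{-c_is(P)-c_js(Q)}\,F_{P,Q}\big(c_id(P)+c_jd(Q)\big)\,\mathrm dP\,\mathrm dQ$$
for a constant $K>0$. Taking $(P,Q)=(Z_j,Z_i)$ instead gives, with the same $K$ and the same $F_{P,Q}$,
$$\Pr[a=j,\ell=i]=K\!\int_{\mathcal D}(g(P)g(Q))^{\kappa-1}e^{-c_js(P)-c_is(Q)}\,F_{P,Q}\big(c_jd(P)+c_id(Q)\big)\,\mathrm dP\,\mathrm dQ .$$

By (6) and (7), the first integrand is at least the second. It is strictly larger wherever it is positive, and by Step 3 it is positive on a set of positive measure. ∎

**Proof of Theorem 4.1.** For $i<j$, put
$$\delta_{ij}=\Pr[a=i,\ell=j]-\Pr[a=j,\ell=i].$$
If $u_i>u_j$, then $\delta_{ij}>0$ by Lemma 4.2. If $u_i=u_j$, then $\delta_{ij}=0$ by relabeling.

*Part 1.* By Lemma 3.2, the limit of GD is supported on $[k]$ whenever $a\le k$. By Lemma 3.1, the limit of RD is supported on $[k]$ exactly when $\ell\le k$. Moreover,
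$$\Pr[a\le k]-\Pr[\ell\le k]=\sum_{i\le k<j}\delta_{ij}>0 .$$

*Parts 2 and 3.* We have $\mathrm{APM}(\mathrm{RD})=2\,\mathbb E w_\ell$ and
$$\mathbb Ew_a-\mathbb Ew_\ell=\sum_{i<j}(w_i-w_j)\,\delta_{ij}.$$
This sum is negative in opposed games and positive in aligned games.

Let $e_S=(\sigma,\sigma)$ be the limit of GD. In an opposed game, Lemma 3.2 gives $w_i\le w_a$ on $S$. Therefore
$$\mathrm{SW}(e_S)=2\sum_i\sigma_i(u_i\sigma_i+b_i)\le2\sum_i\sigma_iw_i\le2w_a .$$
In an aligned game with $S=\{i\}$, Lemma 3.2 gives $\mathrm{SW}(e_S)=2w_i\ge2w_a$. Taking expectations proves both parts. ∎

For two actions we use the known invariant function (Zhang & Hofbauer, 2015; Sakos et al., 2024), in the signed form that Hirota (2026) uses for RD. Put $\rho_q(s)=s^{-q}+(1-s)^{-q}$.

**Lemma B.1.** *Let $c>0$ and $\alpha,\beta\in(0,1)$. Consider any absolutely continuous solution in $[0,1]^2$ of*
$$\dot x=c\,(y-\beta)/\rho_q(x),\qquad\dot y=c\,(x-\alpha)/\rho_q(y),$$
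*where $1/\rho_q$ is read as zero at $0$ and $1$. For an interior initial condition, put*
$$E=\int_\alpha^x|s-\alpha|\rho_q(s)\,ds+\int_\beta^y|s-\beta|\rho_q(s)\,ds .$$
*The solution tends to $x=y=0$ if $E<0$, and to $x=y=1$ if $E>0$. The set $\{E=0\}$ is null.*

*Proof.* Suppose that $x\le\alpha$ and $y\le\beta$, with at least one inequality strict. Then both become strict at once, and both coordinates are nonincreasing. Neither can have a positive limit, as its speed would stay bounded away from zero.

Suppose that $x<\alpha$, $y>\beta$ and $E<0$. In this quadrant $x$ increases and $y$ decreases, so the trajectory stays in a compact part of the open square. Differentiation shows that $E$ is constant there. Thus $x$ stays bounded away from $\alpha$, and $y$ reaches $\beta$ in finite time. We are then in the first case.

The remaining cases are symmetric. Finally, $E$ is strictly increasing in $y$, so its zero set is null. ∎

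**Proof of Theorem 4.4.** Let $x,y$ now be the probabilities of action 2. Then (QRD) is the system of Lemma B.1 with $c=u_1+u_2$ and $\alpha=\beta=u_1/c>1/2$. Define the mean
$$M_q(x,y)=\frac{\int_x^ys\,\rho_q(s)\,ds}{\int_x^y\rho_q(s)\,ds},\qquad M_q(x,x)=x .$$
If $x<\alpha<y$, then $E=\int_x^y(s-\alpha)\rho_q(s)\,ds$, which has the sign of $M_q-\alpha$. The case $y<\alpha<x$ is symmetric, and in the other quadrants the signs clearly agree. Hence $R_q=\{M_q<\alpha\}$ up to a null set.

For $s>1/2$, put $\theta=s^q/(s^q+(1-s)^q)$. Then
$$(\ln\rho_q)'(s)=q\Big(\frac{\theta}{1-s}-\frac{1-\theta}{s}\Big).$$
Since $\theta\ge1/2$ increases with $q$, the bracket is positive and increasing in $q$. So $\rho_{q'}/\rho_q$ is a strictly increasing function of $|s-1/2|$.

Let $x<y$ and $x+y\ge1$. Draw $s$ from $[x,y]$ with density proportional to $\rho_q$, and let $\nu_q$ be the law of $|s-1/2|$. If $x<1/2$, the interval $[x,1-x]$ contributes zero to the mean of $s-1/2$. In all cases, therefore,
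$$M_q(x,y)-\tfrac12=\int r\,\mathbf 1\big[r>|x-\tfrac12|\big]\,d\nu_q(r).$$
If $x+y=1$, this is zero. If $x+y>1$, it is positive, and the integrand is nondecreasing and not almost surely constant. The density $d\nu_{q'}/d\nu_q$ is strictly increasing, so Chebyshev's covariance inequality gives $M_{q'}>M_q$. Reflecting about $1/2$ shows that $M_q<1/2$ when $x+y<1$.

It follows that $M_{q'}<\alpha$ implies $M_q<\alpha$, which is the asserted inclusion.

For strictness, choose $x<\alpha<y$ with $M_q(x,y)=\alpha$. This is possible by continuity, fixing $y$ close to $\alpha$ and varying $x$. Then $x+y>1$, so $M_{q'}(x,y)>\alpha$. Lowering $y$ slightly produces a point of the open set $\{M_q<\alpha<M_{q'}\}$, which thus has positive probability.

Every $R_q$ contains the interior points of $\{x+y\le1\}\cup(0,\alpha)^2$, so $\Pr[R_q]>1/2$. Part 1 and the bound in part 2 now follow from
$$\mathrm{APM}_q=2w_2+2(w_1-w_2)\Pr[R_q].$$
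As $\alpha\downarrow1/2$, the set $\{M_q<\alpha\}$ decreases to $\{x+y\le1\}$, which has probability $1/2$. Choosing $b$ so that $w_2/w_1\to0$ then gives $\mathrm{APoA}\to2$. ∎

**Proof of Proposition 4.5.** The products of the deviation losses at the equilibria with payoffs $w$ and $1$ are $w(2w-1)$ and $w$, respectively. So the former is risk-dominant.

Let $x,y$ be the probabilities of the first action. Lemma B.1 applies with $c=2w$, $\alpha=1-1/(2w)$ and $\beta=1/2$. Both dynamics almost surely reach a pure equilibrium, and the better one is $x=y=0$.

For GD, $\rho_0$ is constant, so $E<0$ means $x+y<\alpha+1/2$. This region has area less than $7/8$.

For RD, let $w\to\infty$ at a fixed interior point. The first integral in $E$ tends to $\ln x$. The second is nonpositive for $y\le1/2$, and equals $-\ln\big(2\sqrt{y(1-y)}\big)$ for $y>1/2$. By Fatou's lemma, the lower limit of the area of $\{E<0\}$ is at least
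$$\frac12+\int_{1/2}^12\sqrt{y(1-y)}\,dy=\frac12+\frac\pi8>\frac78 .$$
For large $w$, RD therefore reaches the better equilibrium strictly more often than GD. ∎
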